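# Remote Inference Through Noisy Logic: An Exponential Fan-In Law for the Compute Min-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ma, and Tafazolli bounded the task information that an unreliable receiver can deliver by a min-cut of its computation graph. Their achievability results use reliable, uncharged recoding at every stage, and they left achievability with noisy logic open. We study receivers in which all processing between the input and output terminals is done by budgeted Boolean gates of fan-in $K$, each flipped independently with a fixed probability $\delta\in(0,\frac12)$. As in their model, the terminals are unrestricted and a gate may read earlier outputs on its own edge. We prove a converse that lies strictly below the min-cut for every finite $K$ whenever the graph has an internal node. Under the same assumptions, for $K\ge K_0(\delta)$, we achieve a fraction $1-2^{-c(\delta)K}$ of the min-cut on every graph, whatever its depth. For a fixed graph with an internal node, the relative loss is therefore $2^{-\Theta(K)}$, and fan-in $\Theta(\log(1/\epsilon))$ is necessary and sufficient for loss $\epsilon$. The constant in the exponent is not determined. For circuits of depth at least $d\ge2$ and large $K$, the optimal supply per gate is $(1-2^{-\Theta(K)})(1-h_2(\delta))/d$, uniformly in $d$. If gates cannot read their own edge, the loss in message rate is $\Omega(1/K)$ already for two equal stages.

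**Index Terms.** Remote inference, noisy gates, fan-in, cut-set bound, posterior matching.

## I. Introduction

Cut-set bounds charge for the links of a network and treat the processing at its nodes as free. Inside an unreliable receiver, that processing uses the same noisy components as the links. This paper determines the order of the resulting loss.

*a) The open gap:* The main theorem of Liu, Ma, and Tafazolli [1, Theorem IV.9] implies that a receiver with computation graph $G$ can attain distortion $D$ only if
$$R_{X|Y}(D)\le\min\{nC_{\rm ch},\,C\mu(G)\}.\tag{1}$$
Here $R_{X|Y}$ is the indirect rate–distortion function, $nC_{\rm ch}$ is the channel supply, $C$ is the capacity of one noisy primitive, and $\mu(G)$ is the min-cut of the primitive budgets. The forward results in [1] assume protected decoding and control at each stage. For noisy logic, [1, Theorem V.3] gives only a converse.

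*b) Problem setup and questions:* We require each primitive to be a noisy gate of fan-in $K$ and provide no other storage or control between the terminals. Can (1) still be attained? If not, how large must $K$ be to come within a fraction $\epsilon$ of it, and must $K$ grow with the depth of $G$?

*c) Scope:* Some restriction on processing is needed to improve (1), because with unrestricted nodes it is attained by channel coding and routing [2]. We follow the noisy-logic conventions of [1, Section V]. Gates compute arbitrary Boolean functions and suffer independent binary symmetric noise. The map that injects bits into the circuit and the map that reads its output are unrestricted, in both the converse and the construction. Achievability is asymptotic in the task blocklength and needs $K$ above a constant that we do not optimize.

### A. Related Work and Positioning

*a) Relays with limited processing:* A gate could decode and re-encode a whole block, but a gap $\epsilon$ to capacity then requires blocks of length $\Omega(\epsilon^{-2})$ [3]. Niesen, Fragouli, and Tuninetti [4] showed that blocklength logarithmic in the length of a line network sustains any rate below capacity. Yang *et al.* [5] showed that batched codes of constant blocklength have exponentially decaying rate when the zero-error capacity vanishes. Our gates read only $O(\log(1/\epsilon))$ bits at any depth. They do so using overlapping windows and the edge-local feedback allowed in [1].

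*b) Noisy circuits and memories:* Evans and Schulman [6] bounded information propagation through noisy gates, and Polyanskiy and Wu [7] related it to percolation. Our converse combines an elementary form of that idea with a capacity cut. Taylor [8] and Kuznetsov [9] obtained positive storage rates with noisy correcting circuits. Varshney [10] proved converses for such memories and noted a large remaining gap. Our outer correction layer is a variant of expander decoding [11], which was applied to faulty memories in [12].

*c) Feedback coding and load balancing:* Our inner code starts from Horstein's scheme [13], in the posterior-matching form of Shayevitz and Feder [14], with the random shifts of Li and El Gamal [15]. Streaming versions appear in [16]. We round intervals as in arithmetic coding and balance parallel streams by Cybenko's dimension exchange [17]. The main new step is to recover the coders' states without spending gates on storing them. Its use of storage that is already full is similar in spirit to catalytic computation [18].

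### B. Contributions

*a) A stronger min-cut converse:* For receivers of fan-in $K$, Theorem III.1 replaces $\mu(G)$ in (1) by an explicit value $\mu_K(G)$. This value is strictly smaller whenever $G$ has an internal node.

*b) Achievability under the same closure:* Theorem IV.1 attains $(1-2^{-cK})C\mu(G)$ for $K\ge K_0$, with $c$ and $K_0$ depending only on the gate noise. For a fixed graph with an internal node, the optimal compute supply is thus
$$\big(1-2^{-\Theta(K)}\big)\,C\mu(G).\tag{2}$$

*c) Depth and feedback:* Theorem V.1 gives the corresponding law in the model of [1, Theorem V.3], uniformly in the depth. This answers the achievability question of [1] for large fan-in, up to an exponentially small relative error. Proposition V.2 shows that edge-local feedback is necessary for (2).

### C. Paper Outline

Section II fixes the model. Sections III and IV prove the converse and the achievability theorem. Section V treats the two variants, and Section VI gives examples. The appendices contain two supporting proofs.

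## II. Model and Noisy-Logic Closure

This section imposes the noisy-gate model of [1] on its computation graphs.

### A. Notation and Conventions

Logarithms are binary, and $h_2$ is the binary entropy function. Fix $\delta\in(0,\frac12)$ and put
$$C=1-h_2(\delta),\qquad \kappa=2\delta.$$
Implied constants depend only on $\delta$ unless stated otherwise.

### B. Source, Channel, and Task Demand

An encoder observes $Y^T$, where $(X^T,Y^T)$ consists of $T$ i.i.d. pairs. It makes $nT$ uses of a memoryless channel of capacity $C_{\rm ch}$. The receiver maps the channel output $R^{nT}$ to $\hat X^T$. The demand $R_{X|Y}(D)$ is the infimum of $I(Y;\hat X)$ over test channels $P_{\hat X|Y}$ whose expected distortion relative to $X$ is at most $D$.

We use two standard facts, under the usual regularity conditions [1, Lemma III.4 and Proposition II.5]. Average distortion $D$ requires $I(Y^T;\hat X^T)\ge TR_{X|Y}(D)$. Fixed-length source codes of any rate above $R_{X|Y}(D)$ attain $D$ as $T\to\infty$.

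### C. Receivers of Bounded Fan-In

Let $G$ be a finite directed acyclic graph with source $s$, sink $t$, and edge budgets $m_e>0$. Every node and edge lies on an $s$–$t$ path. A node other than $s$ and $t$ is *internal*. A cut is a node set $\Omega$ containing $s$ but not $t$, and $\partial^+(\Omega)$ is the set of edges leaving it. Put
$$\mu(G)=\min_\Omega\sum_{e\in\partial^+(\Omega)}m_e.$$

**Definition II.1 (Fan-in-$K$ receiver).** An arbitrary *front end* maps $R^{nT}$ to a bit string $U$. Each edge $e=(u,v)$ holds an ordered list of at most $m_eT$ gates. A gate computes a Boolean function of at most $K$ bits at fixed positions, chosen among:

1. the outputs of edges entering $u$, or the bits of $U$ if $u=s$;
2. the outputs of earlier gates on $e$.

Each gate output is flipped independently with probability $\delta$. An arbitrary *readout* maps the outputs of the edges entering $t$ to $\hat X^T$.

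This is [1, Definition IV.7] with every edge subroutine made of gates and no computation at internal nodes. We call the access in item 2 *read-back*.

**Definition II.2 (Compute supply).** Give the front end a uniform message of $\lfloor RT\rfloor$ bits in place of $R^{nT}$. The supply $S_K(G)$ is the supremum of the rates $R$ at which fan-in-$K$ receivers can output this message with error probability tending to zero as $T\to\infty$.

**Proposition II.3 (From supply to distortion).** *Suppose the distortion is bounded, or is squared error with $\mathbb E X^2<\infty$. If $R_{X|Y}(D)<\min\{nC_{\rm ch},S_K(G)\}$, then fan-in-$K$ receivers attain $D$ asymptotically.*

*Proof.* Use source and channel codes of an intermediate rate, and let the front end decode the source index. Add a uniform mask to the index, send it through $G$, and remove the mask at the readout. Some fixed mask gives vanishing error probability $P_e$, which settles the bounded case. For squared error, clipping the output to $[-a,a]$ limits the added distortion to $8\mathbb E[X^2\mathbf 1\{|X|>a\}]+4a^2P_e$ [1, Lemma J.1]. Let $a\to\infty$ slowly. ∎

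## III. Fan-In-Dependent Compute Cuts

This section discounts each cut edge for the noise on either side of it. Let $m_v^+$ be the total budget of the edges leaving $v$. For $e=(u,v)$, define
$$\gamma_e^-=\begin{cases}1,&u=s,\\1-\kappa^K,&u\ne s,\end{cases}\qquad
\gamma_e^+=\begin{cases}1,&v=t,\\1-\kappa^{Km_v^+/m_e},&v\ne t,\end{cases}$$
and put
$$\mu_K(G)=\min_\Omega\ \min\Big\{\sum_{e\in\partial^+(\Omega)}m_e\gamma_e^-,\ \sum_{e\in\partial^+(\Omega)}m_e\gamma_e^+\Big\}.$$

**Theorem III.1 (Min-cut converse with bounded fan-in).** *For all $K,T\ge1$, a fan-in-$K$ receiver with average distortion at most $D$ satisfies*
$$R_{X|Y}(D)\le\frac1TI(Y^T;\hat X^T)\le\min\{nC_{\rm ch},\,C\mu_K(G)\}.$$
*Moreover, $S_K(G)\le C\mu_K(G)$.*

*Proof.* The demand bound and the channel cut are standard. Let $O$ be the input of the readout. By data processing and Fano's inequality, it suffices to prove $I(U;O)\le TC\mu_K(G)$.

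Fix a cut $\Omega$. Order all gates so that each reads only earlier gates, and let $Z_1,Z_2,\dots$ be the outputs of the gates on cut edges. Realize every other gate as follows. With probability $\kappa$ it is *dead* and outputs a fresh fair bit. Otherwise it is *live* and makes no error. Let $\Xi$ record these choices and fair bits. It is independent of $U$ and of the noise on the cut.

Suppose $\Xi$ determines a set $\mathcal A$ of cut gates such that $O$ is a function of $(\Xi,Z_{\mathcal A})$. For each value $\xi$,
$$I(U;O\mid\Xi=\xi)\le\sum_{i\in\mathcal A}I\big(U;Z_i\mid (Z_j)_{j\in\mathcal A,\,j<i},\,\Xi=\xi\big).\tag{3}$$
Every term is at most $C$, because $Z_i$ is a bit that contains fresh noise. Also $I(U;O)\le I(U;O\mid\Xi)$ by independence.

*(Tail side)* Let $\mathcal A$ contain all cut gates. Consider a gate on an edge whose tail is not $s$. With probability at least $\kappa^K$, all non-cut gates that it reads are dead. Its intended output is then a function of $\Xi$ and earlier cut outputs, so its term in (3) vanishes. Averaging gives $I(U;O)\le TC\sum m_e\gamma_e^-$.

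*(Head side)* Let $\mathcal A$ contain the cut gates that lie on an edge entering $t$, or that are read by a live gate on an edge with both ends outside $\Omega$. By induction along the gate order, $(\Xi,Z_{\mathcal A})$ determines all outputs on edges with both ends outside $\Omega$. It therefore determines $O$.

Consider a cut edge $e=(u,v)$ with $v\ne t$. A gate on $e$ with $f$ readers on such edges belongs to $\mathcal A$ with probability $1-\kappa^f$. The numbers $f$ sum to at most $Km_v^+T$, over at most $m_eT$ gates. The function $f\mapsto1-\kappa^f$ is increasing and concave and vanishes at zero. Hence the expected number of gates of $e$ in $\mathcal A$ is at most $m_eT\gamma_e^+$. This gives $I(U;O)\le TC\sum m_e\gamma_e^+$. ∎

**Corollary III.2 (Strict gap).** *If $G$ has an internal node, there are $a,r>0$, depending only on $G$ and its budgets, such that $\mu_K(G)\le(1-a\kappa^{rK})\mu(G)$ for every $K$.*

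*Proof.* A minimum cut contains an edge of an $s$–$t$ path of length at least two. That edge has tail different from $s$ or head different from $t$. Use its discount in Theorem III.1. ∎

## IV. Achievability Under the Same Closure

This section shows that the exponential order in Corollary III.2 is attained.

**Theorem IV.1 (Achievability with noisy logic).** *There are $c>0$ and $K_0$, depending only on $\delta$, such that for every $G$ and every $K\ge K_0$,*
$$S_K(G)\ge(1-2^{-cK})\,C\mu(G).$$

Combining this with Section III gives (2).

**Corollary IV.2 (Exponential fan-in law).** *Fix $\delta$ and a budgeted graph with an internal node. With implied constants depending on both, the relative loss $1-S_K(G)/(C\mu(G))$ is $2^{-\Theta(K)}$ as $K\to\infty$. The least fan-in giving loss at most $\epsilon$ is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

The proof of Theorem IV.1 has four parts. We first describe a feedback stream whose current position can be estimated from a short window. We then couple many streams so that their noise fluctuations cancel. Next, we show how a gate recovers the coding state without dedicated storage. Finally, occasional error correction removes the dependence on depth.

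### A. Locally Readable Feedback Lanes

Let $\mathbb T=[0,1)$ with addition modulo one. Arcs are half-open. For $z\in\{0,1\}$, let $F_z$ be the increasing piecewise-linear bijection of $[0,1)$ with slope $2(1-\delta)$ on $[\frac z2,\frac{z+1}2)$ and slope $2\delta$ on the other half.

A *lane* starts at a point $\theta_0\in\mathbb T$. With independent uniform shifts $r_i\in\mathbb T$ and gate noises $\nu_i$, it evolves by
$$z_i=\mathbf 1\{\theta_{i-1}+r_i\in[\tfrac12,1)\}\oplus\nu_i,\qquad
\theta_i=\Phi_i(\theta_{i-1}),\qquad \Phi_i(\theta)=F_{z_i}(\theta+r_i).\tag{4}$$
The shifts will be hard-wired and so cost no fan-in. Exponential concentration is known for schemes of this kind [15], [19]. We prove the form needed here.

**Lemma IV.3 (Local readability).** *There is $\rho=\rho(\delta)<1$ with the following property. If $\theta_0$ is uniform, then for all integers $j\ge0$ and $L,Q\ge1$, some function of $(r_i,z_i)_{j<i\le j+L}$ lies within $2^{-Q}$ of $\theta_j$, except with probability at most $2^Q\rho^L$.*

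*Proof.* The slope of $F_z$ is twice the likelihood of $z$, so $F_z$ is the posterior distribution function of a uniform point. By induction, $\theta_i$ is uniform given $(r^i,z^i)$. We may therefore take $j=0$.

For an arc $J$, the posterior probability $u_i$ of $\{\theta_0\in J\}$ is the length of the arc $\Phi_i\circ\dots\circ\Phi_1(J)$. Put $\psi(u)=\sqrt{u(1-u)}$. Condition on $(r^{i-1},z^{i-1})$. Passing to the complement if necessary, assume $u_{i-1}\le\frac12$. Given also $r_i$, let $q_1$ and $q_0$ be the laws of $z_i$ under $\theta_0\in J$ and $\theta_0\notin J$. By Bayes' rule, the conditional mean of $\psi(u_i)$ is
$$\psi(u_{i-1})\sum_z\sqrt{q_0(z)q_1(z)}.$$

With probability at least $\frac12$ over $r_i$, three quarters or more of the shifted arc lies in one half of $\mathbb T$. At most half of its complement then lies in that half. So $q_0$ and $q_1$ are at total variation distance at least $(1-2\delta)/4$, and the sum is at most $\sqrt{1-(1-2\delta)^2/16}$. The sum never exceeds one. Thus $\mathbb E\psi(u_L)\le\rho^L$, where
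$$\rho=\tfrac12+\tfrac12\sqrt{1-(1-2\delta)^2/16}.$$

Partition $\mathbb T$ into $2^Q$ equal arcs $J$ and output a point of the most probable one. The error probability is at most
$$\mathbb E\big[1-\max_Ju_L^J\big]\le\sum_J\mathbb E\big[u_L^J(1-u_L^J)\big]\le2^Q\rho^L.\qquad∎$$

### B. Balanced Frames

Let $w$ be a large integer, and fix an integer $\Lambda\ge1$ with $\rho^\Lambda\le2^{-6}$. Put
$$B=\lfloor Cw/20\rfloor,\qquad L=\Lambda w,\qquad P=2^p,\qquad b_k=\lfloor2Cwk\rfloor-\lfloor2Cw(k-1)\rfloor,$$
where the integer $1\le p\le B/4$ will be chosen later. Note that $40B\le b_k\le2w$.

*Layout.* A *frame* has $P$ lanes, indexed by $\{0,1\}^p$. Each lane has $P$ rounds of $w$ gates, followed by a tail of $L$ gates. In round $k$, lanes that differ only in coordinate $k\bmod p$ are paired. Such a pair in one round is a *cell*, and it carries a *word* of $b_k$ bits. A frame holds $\frac P2\lfloor2CwP\rfloor$ bits in $P(Pw+L)$ gates, so it uses
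$$\frac{1+O(1/P)}{C}\quad\text{gates per bit}.\tag{5}$$

*States.* The *load* of an arc $J$ is $\lambda(J)=-\log|J|$. An arc is *admissible* if its endpoints are multiples of $2^{-4B}$ and its load lies in $[B,3B]$. A *state* is a box $\sigma=J\times J'$ with admissible sides. There are at most $2^{16B}$ states.

In round $k$, let $b'$ be a nearest integer to $(b_k+\lambda(J')-\lambda(J))/2$. Cut $J$ into $2^{b'}$ equal arcs and $J'$ into $2^{b_k-b'}$ equal arcs. Label the resulting boxes $\sigma[y]$, for $y\in\{0,1\}^{b_k}$. The loads of the two sides of each box differ by at most one.

*Hard-wired randomness.* Besides its shifts, each lane has a uniform number in $[0,1)$. Each cell has a table $\pi$ that assigns a uniform mask in $\{0,1\}^{b_k}$ to every state. All these variables are independent.

*Reference writer.* For the moment, allow the writer to remember its arcs. Every lane starts with $[0,2^{-2B})$. In a cell with state $\sigma$ and word $x$, the writer takes three steps.

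1. It replaces the two arcs by the sides of $\sigma[x\oplus\pi(\sigma)]$.
2. For $w$ steps on each lane, it writes the index of the half containing the shifted arc, reads back $z_i$, and applies $\Phi_i$ to the arc.
3. It trims each arc inward to the grid $2^{-4B}\mathbb Z$.

After round $P$, each lane's uniform number selects a uniform point of its arc, and the tail follows (4) from that point. An arc is *split* if its shift meets both halves. The writer *aborts*, and then writes zeros, if an arc is split or a trimmed arc is not admissible.

*Reading.* For a cell, apply Lemma IV.3 with $Q=4w$ to each of its lanes, using the $L$ outputs that begin at the cell's first gate. Call the pair of estimates $\hat\theta$. For any state $\sigma$, define
$$\operatorname{read}(\sigma)=y\oplus\pi(\sigma)\quad\text{if }\hat\theta\in\sigma[y],$$
and leave it undefined if $\hat\theta\notin\sigma$. A frame is *sound* if the writer does not abort and, in every cell, reading with the true state returns the word. An unrestricted readout can decode a sound frame round by round, starting from the known initial arcs.

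**Lemma IV.4 (Soundness).** *For any fixed words, a frame is sound except with probability $P^22^{-\Omega(w)}$.*

*Proof.* *(Load balance)* At an unsplit step, the load decreases by $\iota_i$. This equals $\log(2(1-\delta))$ if $\nu_i=0$ and $\log(2\delta)$ otherwise. The variables $\iota_i$ are bounded and i.i.d., with mean $C$.

Let $\lambda_k\in\mathbb R^P$ list the loads after round $k$. Let $g_k$ list, lane by lane, the sums of $\iota_i-C$ over that round. Let $\mathsf A_k$ average over its pairs. Until an abort,
$$\lambda_k=\mathsf A_k\lambda_{k-1}+(b_k/2-Cw)\mathbf 1+\eta_k+\zeta_k-g_k.$$
Here $\zeta_k$ comes from trimming. The vector $\eta_k$ comes from rounding $b'$, so its entries lie in $[-\frac12,\frac12]$ and sum to zero.

The product $\Pi_{j,k}=\mathsf A_k\cdots\mathsf A_{j+1}$ averages over subcubes of dimension $\min\{k-j,p\}$. Unrolling the recursion gives
$$\lambda_k-2B\mathbf 1=\tfrac12\big(\lfloor2Cwk\rfloor-2Cwk\big)\mathbf 1+\sum_{j\le k}\Pi_{j,k}(\eta_j+\zeta_j-g_j).\tag{6}$$
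Since $\Pi_{j,k}\eta_j=0$ for $k-j\ge p$, rounding contributes at most $p/2$ to any entry.

Each entry of $\sum_{j\le k}\Pi_{j,k}g_j$ is a linear combination of the independent variables $\iota_i-C$. Its squared coefficients sum to
$$w\sum_{j\le k}2^{-\min\{k-j,p\}}\le w(2+P2^{-p})=3w.$$
Let $\mathcal N$ be the event that all these entries, and all sums of $\iota_i-C$ over an initial part of a round on one lane, have absolute value at most $B/4$. This event depends only on the noises. By Hoeffding's inequality,
$$\mathbb P(\mathcal N^c)\le2P^2(w+1)e^{-\Omega(B^2/w)}=P^22^{-\Omega(w)}.$$

*(No abort)* On $\mathcal N$, argue by induction over rounds until the first split. Suppose each earlier trimming added at most $2^{3-B}$ to a load. Since $P2^{3-B}\le1$, equation (6) places the current loads, before trimming, within
$$\tfrac12+\tfrac p2+1+\tfrac B4\le\tfrac B2-1$$
of $2B$. Trimming therefore removes a fraction at most $2^{1-B}$ of an arc and adds at most $2^{3-B}$ to its load. This closes the induction, and all trimmed arcs are admissible.

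After $i\le w$ steps of a round, a load is at least $\frac{3B}2+\frac{b_k}2-\frac12-Ci-\frac B4\ge B$. The next shift is uniform and independent of the noises and the current arc. Hence each of the $P^2w$ steps causes the first split with probability at most $2^{1-B}$. The abort probability is $P^22^{-\Omega(w)}$.

*(Correct reading)* Consider an ideal frame whose lanes follow (4) throughout, from independent uniform points of $[0,2^{-2B})$. Track arcs as the writer does, but in each cell select the box containing the two current points. Stop tracking at an abort, or when trimming discards a current point.

Given the shifts, the noises, the labels so far, and no stop, the current points are uniform on the product of their arcs. Indeed, an unsplit step is affine on the arc, and its output is the same for every point of the arc. Thus every label is conditionally uniform, as is the writer's label $x\oplus\pi(\sigma)$. The starting points of the tails also have the writer's conditional law. A trimming that yields an admissible arc discards the point with probability at most $2^{1-B}$.

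It follows that the law of ideal runs with no stop is at least $(1-2^{1-B})^{P^2}\ge\frac12$ times the law of the writer's runs with no abort. It suffices to bound reading errors in the ideal frame.

An ideal lane is a lane of Lemma IV.3 conditioned on an event of probability $2^{-2B}$. Each estimate therefore errs by more than $2^{-4w}$ with probability at most $2^{2B+4w-6w}\le2^{-w}$. The point being estimated is uniform on a side of length at least $2^{-3B-2w}\ge2^{-3w}$. It lies within $2^{-4w}$ of an endpoint with probability at most $2^{1-w}$. Outside these events, the estimate lies in the correct side. A union bound over the $P^2$ estimates finishes the proof. ∎

### C. Relaying Without Stored State

Storing each state in additional gates would cost a constant fraction of the rate. The masks avoid this cost. Two frames carrying the same word use labels whose difference is $\pi_{\rm old}(\sigma)\oplus\pi_{\rm new}(\tau)$, and this difference identifies both states.

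**Lemma IV.5 (Relay).** *Let two independent reference frames, old and new, carry the same fixed words. Except with probability $P^22^{-\Omega(w)}$, both are sound and the following hold, with functions and input positions that do not depend on the words.*

1. *Each intended bit of the new frame is a function of at most $11L$ bits among the old outputs and the earlier new outputs.*
2. *Each word is a function of at most $4L$ outputs of the two frames.*

*If the words are available in place of the old frame, item 1 holds with three words and at most $5L$ earlier new outputs as inputs.*

*Proof.* Fix a cell in round $k$. Call a pair of states $(\sigma,\tau)$ *consistent* if $\operatorname{read}_{\rm old}(\sigma)$ is defined and the box
$$\tau\big[\operatorname{read}_{\rm old}(\sigma)\oplus\pi_{\rm new}(\tau)\big]\tag{7}$$
has an image of area at least $2^{-6B}$ under the $w$ steps of the new frame in this cell. The test uses $2L$ old outputs and $2w$ new outputs. If both frames are sound, the true pair is consistent, because its image contains a product of two admissible arcs.

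*(Uniqueness)* Condition on the shifts, noises, tail numbers, and table entries used by the two writers. This fixes all outputs and whether the frames are sound. The unused table entries remain independent and uniform.

For a given $\tau$, the images of the $2^{b_k}$ boxes $\tau[y]$ are disjoint subsets of $\mathbb T^2$. At most $2^{6B}$ of them pass the area test. For a false pair, the label in (7), when defined, contains an unused table entry and is therefore uniform. So some false pair is consistent with probability at most
$$2^{32B}\cdot2^{6B-b_k}\le2^{-2B}.$$
By Lemma IV.4 and a union bound, we may assume that both frames are sound and every cell has a unique consistent pair.

*(Gate functions)* The $2L+2w\le4L$ outputs used in a cell's test now determine both states and the word. This proves item 2. Since $L\ge w$, they also determine the trimmed arcs that the cell passes to the next round in both frames.

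A gate in round $k\ge2$ performs this test for the cells of round $k-1$ that contain its own cell's two lanes. It thereby obtains both states of its own cell. In round 1, these states are constants. A further $2L$ old outputs give its word. Fewer than $w$ earlier outputs on its lane then give its current arc, and hence its intended bit. It reads at most $6L+5w\le11L$ bits. A tail gate uses the test for its lane's last cell and the earlier outputs of its tail.

If the words are available, replace $\operatorname{read}_{\rm old}(\sigma)$ by the word and test only $\tau$. The same argument applies. ∎

Use these functions as the gates, with output zero wherever they are undefined. Give the gates the same noises as the reference writers. By induction along the gate order, a chain of $j$ frames then equals its reference version, and the conclusions of Lemma IV.5 hold throughout, except with probability $jP^22^{-\Omega(w)}$.

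### D. Arbitrary Depth and General Graphs

Errors still accumulate along a long path. We remove them with the following outer code, proved to exist in Appendix A.

**Lemma IV.6 (Error reduction).** *Let $\alpha=2^{-25}P^{-2}$, and let $N$ be a sufficiently large multiple of $32P$. There are $N/P$ parity checks on $N$ bits, with each bit in $32$ checks, having the following property. Suppose a string differs from a codeword on a set $\mathcal S$, and a set $\mathcal F$ of checks is misreported, where $|\mathcal S|,|\mathcal F|\le\alpha N/2$. Flipping every bit with more than $16$ checks reported violated leaves at most $|\mathcal S|/3+|\mathcal F|/12$ errors.*

We also use *registers*. Linear codes have a positive error exponent on the binary symmetric channel at every rate below capacity [20, Chapter 6]. Hence $2w$ bits can be stored in $O(w)$ gates so that decoding fails with probability at most $2^{-w}$. Under syndrome decoding, failure depends only on the noise in those gates. Any function of $O(1)$ registers with at most $2w$ output bits can be written to a new register with fan-in $O(w)$.

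*Proof of Theorem IV.1.* Choose $a\in(0,1]$ so that the failure probability in Lemma IV.5 is at most $P^22^{-aw}$ for all large $w$. Set
$$p=\lfloor\min\{aw/6,\,B/4\}\rfloor=\Omega(w).$$

*(Construction on a path)* Take $N$ to be a multiple of $32P$ and of the number of bits in a frame. The front end encodes $(P-1)N$ message bits as $P$ codewords of Lemma IV.6. The first edge writes these $PN$ bits into frames. Each later edge relays all frames by Lemma IV.5, using independent hard-wired randomness. On edge $j\ge2$, codeword number $j\bmod P$ is also refreshed, as follows.

1. Write each of its words to a register, using item 2 of Lemma IV.5.
2. Accumulate its parity checks one term at a time, using $32N$ registers.
3. Assemble the corrected words one bit at a time, using $N$ registers. Each reads a partial word, an uncorrected word, and $32$ checks.
4. Write fresh frames from the corrected words. The next edge reads these frames.

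A refresh costs $O(wN)$ gates. By (5), each edge uses at most $PN(1+O(w/P))/C$ gates. The rate per gate on each edge is thus at least $C(1-O(w/P))$. All gates have fan-in at most $\Lambda'w$, for a constant $\Lambda'(\delta)$.

*(Reliability)* Fix the message. After being written from words, a frame's content passes through at most $P+1$ frames before its next refresh or the sink. It is corrupted during this period with probability at most
$$(P+1)P^22^{-aw}\le2P^{-3}.$$
Given the starting words, these events are independent for different frames. Register failures are independent, and each corrupts at most $2w$ bits or one check.

Both $2P^{-3}$ and $w2^{-w}$ are $o(\alpha)$ as $w\to\infty$. Fix $w$ above a constant depending only on $\delta$, and let $N\to\infty$. By the law of large numbers, with probability tending to one, each of the following is at most $\alpha N/10$ in each of the finitely many periods:

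- the number of bits corrupted in transit and in step 1;
- the number of checks misreported in step 2;
- the number of bits corrupted in step 3.

Suppose a codeword starts a period with at most $\alpha N/4$ errors. By Lemma IV.6, it starts the next with at most
$$\Big(\tfrac13\big(\tfrac14+\tfrac1{10}\big)+\tfrac1{120}+\tfrac1{10}\Big)\alpha N<\frac{\alpha N}4.$$
The readout therefore obtains each codeword with fewer than $\alpha N/2$ errors. It removes them by iterating Lemma IV.6 with $\mathcal F=\emptyset$. Averaging over messages, some fixed choice of the hard-wired randomness has vanishing error probability.

Take $w=\lfloor K/\Lambda'\rfloor$, and for each $T$ take the largest $N$ that fits the budget. The relative loss $O(w2^{-p})$ is at most $2^{-cK}$ for $K\ge K_0$. Neither constant depends on the path length.

*(General graph)* Decompose a maximum flow for the capacities $m_e$ into finitely many $s$–$t$ paths, of total value $\mu(G)$. Give each path its share of the gates on every edge that it uses, and split the message among the paths. ∎

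*Interpretation.* The protected recoding used in [1] can be removed from all internal stages at an exponentially small cost in rate. By Corollary III.2, that cost cannot be zero.

## V. Depth-Constrained Circuits and the Role of Read-Back

This section treats the circuit model of [1, Theorem V.3] and then examines receivers without read-back.

### A. The Supply per Gate at a Given Depth

In that model, the receiver is any circuit of at most $mT$ noisy gates of fan-in $K$, with at most $mT$ injected bits. Every path from an injected bit to a gate used by the readout contains at least $d$ gates. The compute bound in [1] is $m\min\{C,\beta^d\}$, where $\beta=K(1-2\delta)^2$. For $\beta\ge1$, this does not depend on $d$. Define the supply $S_{K,d}$ for this model as in Definition II.2.

**Theorem V.1 (Depth law).** *For all $K,d\ge1$, every such receiver satisfies*
$$\frac1TI(Y^T;\hat X^T)\le\min\Big\{nC_{\rm ch},\ mC\,\frac{1-\kappa^K}{d-\kappa^K}\Big\}.$$
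*With the constants of Theorem IV.1, for all $K\ge K_0$ and $d\ge2$,*
$$(1-2^{-cK})\frac{mC}d\ \le\ S_{K,d}\ \le\ \big(1-\tfrac12\kappa^K\big)\frac{mC}d.$$

*Proof.* Define the level of a gate as the fewest gates on a path from an injected bit to it, counting itself. The level is infinite if there is no such path. Let $N_j$ count the gates at level $j$.

For $1\le j\le d$, a gate at level above $j$ reads only gates at level $j$ or higher, and so does the readout. The tail-side argument of Theorem III.1 therefore applies with level $j$ as the cut. It gives $I(U;O)\le CN_1$, and $I(U;O)\le C(1-\kappa^K)N_j$ for $j\ge2$. Consequently,
$$mT\ge\frac{I(U;O)}C\Big(1+\frac{d-1}{1-\kappa^K}\Big).$$
Both upper bounds follow, since $d(1-x)/(d-x)\le1-x/2$ for $d\ge2$ and $0\le x\le1$.

For the lower bound, apply Theorem IV.1 to a path of $d$ edges with budgets $m/d$. The construction injects fewer bits than its first edge has gates. ∎

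Proposition II.3 applies unchanged to this model. For $\beta<1$ and large $d$, Theorem V.1 does not supersede propagation bounds that decay exponentially in $d$.

### B. Receivers Without Read-Back

**Proposition V.2 (Polynomial loss without read-back).** *Consider a path of two edges, each of budget $m/2$, on which no gate reads its own edge. There is $c'=c'(\delta)>0$ such that, for every $K\ge1$, the supply in the sense of Definition II.2 is at most $(1-c'/K)\,mC/2$.*

The proof is in Appendix B. On this graph, read-back thus reduces the fan-in needed for loss $\epsilon$ from $\Omega(1/\epsilon)$ to $\Theta(\log(1/\epsilon))$.

## VI. Examples

We give one numerical comparison and one distortion formula.

### A. Binary Circuit Example

Take $\delta=0.1$, $K=3$, and $d=10$. Then $\beta=1.92$, and [1, Theorem V.3] allows about $0.531$ bits per gate. Theorem V.1 allows about $0.0527$. We do not claim achievability at this small fan-in.

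### B. Scalar Gaussian Benchmark

Let $X$ and $Y$ be correlated jointly Gaussian scalars, with variance $\sigma_x^2$ for $X$ and conditional variance $\sigma_{x|y}^2$. Under squared error, the distortion–rate function is
$$D(R)=\sigma_{x|y}^2+(\sigma_x^2-\sigma_{x|y}^2)2^{-2R}.$$
Consider two stages of budget $m/2$, with $nC_{\rm ch}\ge mC/2$ and $K\ge K_0$. By Theorems III.1 and IV.1 and Proposition II.3, the best asymptotic distortion $D_K$ satisfies
$$D\big((1-\kappa^K)\tfrac{mC}2\big)\le D_K\le D\big((1-2^{-cK})\tfrac{mC}2\big).$$
It exceeds the protected-support value $D(mC/2)$ by $2^{-\Theta(K)}$.

## VII. Conclusion

For noisy gates with read-back and unrestricted terminals, the compute min-cut of a graph with an internal node is unattainable at every finite fan-in. It is approached exponentially fast as the fan-in grows, and the achievability guarantee is independent of the graph. The exact exponent, the supply at small fan-in, and the exact order of the loss without read-back remain open, as does the cost of implementing the terminals themselves in noisy logic.

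## Appendix A: Proof of the Error-Reduction Lemma

Divide the checks into $32$ classes of size $N/(32P)$. Join each bit to one independent uniform check in each class. If a set of $j$ bits has fewer than $30j$ neighbors, then at least $2j$ of its $32j$ choices repeat an earlier choice. The probability that some $j$-set has this property is at most
$$\binom Nj\binom{32j}{2j}\Big(\frac{32Pj}N\Big)^{2j}\le\Big(\frac{2^{23}P^2j}N\Big)^j\le4^{-j}\qquad(j\le\alpha N).$$
These bounds sum to less than one. Fix a graph in which every set of $j\le\alpha N$ bits has at least $30j$ neighbors.

A bit that is wrong after flipping has at least $16$ checks that lie in $\mathcal F$ or contain another bit of $\mathcal S$. Let $\mathcal S'$ be any set of at most $\alpha N/2$ such bits, and count these incidences.

A check containing $i\ge2$ bits of $\mathcal S\cup\mathcal S'$ contributes at most $i\le2(i-1)$. A check containing exactly one contributes at most one, and only if it lies in $\mathcal F$. By expansion, the numbers $i-1$ sum to at most $2|\mathcal S\cup\mathcal S'|$ over the neighboring checks. Hence
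$$16|\mathcal S'|\le4(|\mathcal S|+|\mathcal S'|)+|\mathcal F|,$$
so $|\mathcal S'|\le|\mathcal S|/3+|\mathcal F|/12\le5\alpha N/24$.

For large $N$, this excludes $|\mathcal S'|=\lfloor\alpha N/2\rfloor$. We may therefore take $\mathcal S'$ to be the whole set of remaining errors. ∎

## Appendix B: Proof of the Bound Without Read-Back

Pad both edges to $N=\lfloor mT/2\rfloor$ gates. For a message $M$, the two edges output
$$Z=A(M)\oplus\nu,\qquad O=f(Z)\oplus\nu',$$
where each coordinate of $f$ reads at most $K$ bits. Let $\epsilon=\gamma/K$, with $\gamma\in(0,\frac12]$ to be chosen. Suppose, for a contradiction, that
$$H(M)\ge NC(1-\epsilon/2)-o(N),\qquad H(M\mid O)=o(N).$$

Let $\mathcal I$ contain each index independently with probability $\epsilon$, and put $V=(\mathcal I,Z_{\mathcal I^c})$. Let $(\tilde M,\tilde Z)$ be a conditionally independent copy of $(M,Z)$ given $V$, independent of $\nu'$. We bound $I(\nu;M,\tilde M,\mathcal I)$ in two ways. The first uses an erasure argument in the style of the area theorem [21].

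*(Lower bound)* Let $V_{-i}$ be the part of $V$ concerning indices other than $i$. Since $I(M;V)\le(1-\epsilon)NC$,
$$\tfrac12\epsilon NC-o(N)\le I(M;Z\mid V)\le H(A_{\mathcal I}\mid V)\le\epsilon\sum_iH(A_i\mid V_{-i}).$$
Put $q_i=\mathbb P(A_i=1\mid V_{-i})$. The inequality $h_2(q)\le2\sqrt{q(1-q)}$ and Jensen's inequality give
$$\sum_i\mathbb E[q_i(1-q_i)]\ge NC^2/16-o(N).$$

Let $\mathcal D_i$ be the event that $i\notin\mathcal I$ and $A_i(M)\ne A_i(\tilde M)$. By Bayes' rule,
$$\mathbb P(\mathcal D_i)=(1-\epsilon)\,\mathbb E\sum_z\frac{2\delta(1-\delta)q_i(1-q_i)}{\mathbb P(Z_i=z\mid V_{-i})}\ge4\delta(1-\delta)\,\mathbb E[q_i(1-q_i)].$$
On $\mathcal D_i$, exactly one of the two copies has a flip at $i$. By symmetry, $\mathbb P(\nu_i=1\mid\mathcal D_i)=\frac12$. The noises $\nu_i$ are independent, so
$$I(\nu;M,\tilde M,\mathcal I)\ge\sum_i\mathbb P(\mathcal D_i)\,D_{\rm KL}(\tfrac12\|\delta)\ge c_0N-o(N),$$
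where $c_0=\frac14\delta(1-\delta)C^2D_{\rm KL}(\frac12\|\delta)>0$.

*(Upper bound)* Put $\tilde O=f(\tilde Z)\oplus\nu'$. Then $(\tilde M,\tilde O)$ has the law of $(M,O)$. Each coordinate of $\tilde O$ differs from that of $O$ with probability at most $K\epsilon=\gamma$. Hence $H(\tilde M\mid O)\le Nh_2(\gamma)+o(N)$. Also,
$$I(\nu;M,\mathcal I,O)=I(M,\nu;O)-I(M;O)\le\tfrac12\epsilon NC+o(N).$$
Adding these two bounds gives
$$I(\nu;M,\tilde M,\mathcal I)\le N\big(\gamma+h_2(\gamma)\big)+o(N).$$

Choose $\gamma$ with $\gamma+h_2(\gamma)<c_0$. The two bounds then contradict each other, which proves Proposition V.2 with $c'=\gamma/2$. ∎
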